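# LIMITS OF PARTITION SELECTION FOR CONDITIONAL DENSITIES WITH DIRECTION-DEPENDENT INHOMOGENEITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bounded conditional densities on the unit cube whose smoothness $\sigma_l$ in direction $l$ is measured in an $\mathbb L_{p_l}$-norm, where $p_l\ge1$ may depend on the direction. For every $T$, we determine up to logarithmic factors their worst-case rate of $\mathbb L_2$-approximation by sums of $T$ piecewise polynomials on partitions into rectangles, with a fixed degree $r\ge\max_l\sigma_l-1$. We deduce the rates of the associated penalized least-squares estimators, for independent data and a design density bounded from above and below. One partition yields the rate that would be minimax if each $p_l$ were replaced by $\min(p_l,2)$. On an explicit range of parameters, nonempty in every dimension $d\ge2$, this misses the minimax rate by a power of the sample size $n$, and so does any fixed number of partitions. There, the number of partitions these estimators need in order to be minimax up to logarithmic factors is of order $\log\log n$, except in a critical case where it is of order $\log n/\log\log n$.

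## 1. Introduction

This paper deals with the limits of conditional density estimation by partition selection. Since the work of Donoho [Don97], selecting a partition into dyadic rectangles has been a standard way to adapt to anisotropy. Klemelä [Kle09] and Akakpo [Aka12] showed that it also adapts to inhomogeneous smoothness. For conditional densities, Akakpo and Lacour [AL11] obtained the minimax rate over a range of anisotropic Besov balls, from independent or mixing data. Sart [Sar14, Sar17] studied related procedures under Hellinger losses. Risk bounds for regression trees with free cut points are given in [CG21, XGT26].

In the classes of [AL11, Aka12], the smoothness $\sigma_l$ depends on the direction, but the norm in which it is measured does not. Yet the variables of a conditional density play different roles: it may jump as a function of the covariates and be Lipschitz in the response. This calls for one index $p_l$ per direction. Such classes were studied by Kerkyacharian, Lepski and Picard [KLP01] in white noise, and by Goldenshluger and Lepski [GL14] for densities, by means of kernel estimators with locally selected bandwidths. We ask whether partition selection remains optimal on this larger scale.

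The closest negative result that we know of is due to Tan, Agarwal and Yu [TAY22], who show that a single regression tree cannot take advantage of an additive structure. It concerns a structural assumption and one tree. We are not aware of a lower bound showing that partitions fail on an anisotropic Nikolskii ball, or describing how the rate on such a ball depends on the number of trees.

We show that one partition is not always enough, and we compute the exponent of the rate for sums of any number $T$ of piecewise polynomials. As an illustration, let the conditional density be bounded, of bounded variation in three covariates and Lipschitz in a scalar response. Up to logarithmic factors, the minimax quadratic risk is $n^{-1/3}$. Penalized selection of one partition gives $n^{-2/7}$, and that of $T$ partitions gives
$$n^{-2T/(6T+1)}.$$
Our upper bounds use only dyadic trees. The approximation lower bound holds for arbitrary partitions into rectangles, and allows arbitrary cancellations between the $T$ terms. On some classes, it rules out every piecewise polynomial estimator of degree $r$ with at most $n$ rectangular cells, however it is computed. We do not determine the powers of the logarithms, and we do not treat indices $p_l<1$.

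Section 2 introduces the classes and the estimators. The results are stated in Section 3 and extended to mixing data in Section 4. Section 5 gives examples, and Section 6 contains the proofs.

## 2. Framework and estimation procedure

**2.1. Framework and notation.** We observe $Z_i=(X_i,Y_i)\in[0,1]^{d_1}\times[0,1]^{d_2}$, $1\le i\le n$, where $d_1,d_2\ge1$ and $d=d_1+d_2$. Except in Section 4, these variables are independent and identically distributed. The target is the conditional density $s$ of $Y_i$ given $X_i$. The density $f$ of $X_i$ is unknown and is assumed throughout to satisfy
$$0<\inf f\le\|f\|_\infty<\infty .$$
We write $|G|$ for the Lebesgue measure of a set $G$ and $\|\cdot\|$ for the norm of $\mathbb L_2([0,1]^d)$. We set $\|t\|_f^2=\iint t^2(x,y)f(x)\,dx\,dy$.

**2.2. Smoothness classes.** Fix an integer $r\ge0$, a real $R\ge2$, $\boldsymbol\sigma\in(0,r+1]^d$ and $\boldsymbol p\in[1,\infty]^d$. Let $\Delta_{l,h}^{r+1}$ be the difference operator of order $r+1$ with step $h$ in direction $l$. We denote by $\mathcal N$ the set of conditional densities $s\le R$ such that
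$$\|\Delta^{r+1}_{l,h}s\|_{p_l}\le Rh^{\sigma_l}\qquad\text{for all } h>0 \text{ and } 1\le l\le d,$$
each norm being taken over the points where the difference is defined.

The rates depend on three numbers:
$$\nu=\sum_{l=1}^d\frac1{\sigma_l},\qquad a=\sum_{l=1}^d\frac1{\sigma_l}\Big(\frac2{p_l}-1\Big)_+-2,\qquad b=\sum_{l=1}^d\frac1{\sigma_l}\Big(1-\frac2{p_l}\Big)_+ .$$
For $T\in\mathbb N^\star$, we set $\nu_T=\nu$ if $a\le0$, and
$$\nu_T=\nu+\frac{a}{1+(b/a)+\dots+(b/a)^{T-1}}\qquad\text{if }a>0. \tag{2.1}$$
This sequence is nonincreasing. It starts from $\nu_1=\nu+a_+$ and tends to $\nu_\infty=\nu+(a-b)_+$. It is constant unless the following assumption holds.

**Assumption (G)** $\quad a>0$ and $b>0$.

Under (G), with $\rho=\max(a/b,b/a)$,
$$\nu_T-\nu_\infty=\frac{|a-b|}{\rho^T-1}\ \text{ if }a\ne b,\qquad \nu_T-\nu_\infty=\frac aT\ \text{ if }a=b. \tag{2.2}$$
Assumption (G) requires indices on both sides of $2$, so it never holds when all the $p_l$ are equal.

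From now on, constants may depend on $d,r,\boldsymbol\sigma,\boldsymbol p,R$, on the bounds on $f$, and on the constant $C_0$ below. They never depend on $T$ or $n$.

**2.3. Forests and penalized estimator.** A rectangle is a product of intervals. A *$T$-forest* is an expression
$$u=\sum_{i=1}^{T'}\sum_{K\in m_i}P_{i,K}\mathbf 1_K,\qquad 1\le T'\le T,$$
where each $m_i$ is a finite partition of $[0,1]^d$ into rectangles, called cells, and each $P_{i,K}$ is a polynomial of coordinate degree at most $r$. Its *size* $|u|$ is the total number of cells. The forest is *dyadic* if each $m_i$ is obtained from the cube by successively halving a cell in one direction. Thus the $1$-forests are the elements of the models of [AL11], and an average of $T$ tree estimators is a $T$-forest.

We select from a collection $\mathcal U$ of $T$-forests with the following property.

**Assumption (U)** The collection contains the constant $1$ as a forest of size $1$. For every $D$, it contains at most $n^{C_0D}$ forests of size $D$.

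The main example is the collection $\mathcal U_T^{dyad}$ of dyadic $T$-forests whose polynomials, once their cell is rescaled to the unit cube, have coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. There are at most $(4d)^D$ dyadic trees with $D$ leaves. This collection therefore has at most $(8d)^D(2n^2+1)^{(r+1)^dD}$ members of size $D$, and satisfies (U) with $C_0=C_0(d,r)$. Assumption (U) also allows all partitions into rectangles with vertices on a grid of polynomial size.

We use the contrast of [BCL07, AL11],
$$\gamma(t)=\frac1n\sum_{i=1}^n\Big[\int t^2(X_i,y)\,dy-2t(X_i,Y_i)\Big],$$
and the truncation $[u]=\max(0,\min(u,R))$. Given a penalty level $\tau>0$, we define
$$\hat u\in\operatorname*{argmin}_{u\in\mathcal U}\big\{\gamma([u])+\tau|u|\big\},\qquad \tilde s=[\hat u].$$
The minimum exists because $\gamma([u])$ is bounded and $\mathcal U$ has finitely many members of each size.

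## 3. Main result

**3.1. Approximation by forests.** All our rates derive from the following theorem.

**Theorem 3.1.** *There are constants $C$ and $D_0$ such that, for all $T\ge1$ and $D\ge D_0$,*
$$(\log D)^{-C}D^{-1/\nu_T}\le\sup_{s\in\mathcal N}\ \inf_{|u|\le D}\|s-u\|\le(\log D)^{C}D^{-1/\nu_T}.$$
*The infimum may be taken either over all $T$-forests or over the dyadic ones.*

Taking $D=\lceil n^{\nu_T/(2+\nu_T)}\rceil$ shows that, up to logarithmic factors,
$$\sup_{s\in\mathcal N}\ \inf_{u}\Big\{\|s-u\|^2+\frac{|u|}n\Big\}\quad\text{is of order}\quad n^{-2/(2+\nu_T)}. \tag{3.1}$$
For $T=1$, this bounds from below the right-hand side of the oracle inequality in [AL11, Theorem 3.1], whatever the collection of partitions. Finer grids, non-dyadic cuts and partitions without a tree structure cannot improve the exponent.

**3.2. Rates of estimation.** The order (3.1) is also that of the actual risk, and increasing the penalty does not improve it.

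**Theorem 3.2.** *There are constants $\kappa=\kappa(R,C_0)$, $C$ and $n_0$ such that the following holds for all $n\ge n_0$, all $T\ge1$ and every collection $\mathcal U$ of $T$-forests satisfying (U).*

*(i) If $\tau\ge\kappa\log(n)/n$, then*
$$\sup_{s\in\mathcal N}\mathbb E_s\|s-\tilde s\|^2\ge(\log n)^{-C}n^{-2/(2+\nu_T)}.$$

*(ii) If $\tau=\kappa\log(n)/n$ and $\mathcal U\supset\mathcal U_T^{dyad}$, then*
$$\sup_{s\in\mathcal N}\mathbb E_s\|s-\tilde s\|^2\le(\log n)^{C}n^{-2/(2+\nu_T)}.$$

*(iii) The minimax risk over all estimators satisfies*
$$C^{-1}n^{-2/(2+\nu_\infty)}\le\inf_{\hat s}\sup_{s\in\mathcal N}\mathbb E_s\|s-\hat s\|^2\le(\log n)^Cn^{-2/(2+\nu_\infty)}.$$

The estimator in (ii) uses neither $\boldsymbol\sigma$ nor $\boldsymbol p$. The exponent in (iii) is the one known from density estimation [GL14], and is included as a benchmark.

Replacing each $p_l$ by $\min(p_l,2)$ leaves $\nu$ and $a$ unchanged and sets $b$ to zero. Hence $\nu_1$ is the value of $\nu_\infty$ for these truncated indices: selecting one partition gains nothing in the exponent from integrability beyond $2$.

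**3.3. The number of partitions.** Since Theorem 3.2 is uniform in $T$, we may let $T$ depend on $n$.

**Corollary 3.1.** *Consider the estimator of Theorem 3.2(ii) with $T=T_n$. If (G) fails, it is minimax over $\mathcal N$ up to a power of $\log n$ for $T_n=1$. If (G) holds, it loses a power of $n$ for bounded $T_n$. It is then minimax up to a power of $\log n$ if and only if*
$$T_n\ge\frac{\log\log n-\log\log\log n}{\log\rho}-O(1)\qquad\text{when }a\neq b,$$
$$\liminf_{n\to\infty}\,T_n\frac{\log\log n}{\log n}>0\qquad\text{when }a=b.$$

*Proof.* By Theorem 3.2, the loss is at most a power of $\log n$ exactly when $(\nu_{T_n}-\nu_\infty)\log n=O(\log\log n)$. It remains to use (2.2). □

Any estimator can be approximated by a sufficiently fine histogram. A lower bound that ignores the fitting method must therefore limit the size. The limit below is met whenever each cell contains an observation.

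**Corollary 3.2.** *Fix $T$. For $n$ large enough, every estimator $\hat s$ that is a $T$-forest of size at most $Tn$ satisfies*
$$\sup_{s\in\mathcal N}\mathbb E_s\|s-\hat s\|^2\ge(\log n)^{-C}n^{-2/\nu_T}.$$
*If $\nu_T-\nu_\infty>2$, every such estimator misses the minimax rate by a power of $n$.*

This is the lower bound of Theorem 3.1 with $D=Tn$, compared with Theorem 3.2(iii). For $T=1$, the condition reads $\min(a,b)>2$.

## 4. Dependent data

Suppose that $(Z_i)$ is strictly stationary and geometrically $\beta$-mixing, with a known bound on its coefficients $\beta^Z_q$. Choose $q$ of order $\log n$ such that $n\beta_q^Z\le1/n$, and compute $\tilde s$ from $Z_q,Z_{2q},\dots$. By induction on the number of terms, the law of this subsample is within total variation distance $n\beta_q^Z$ of that of an independent sample. As $\|s-\tilde s\|\le R$, the two risks differ by at most $R^2/n$.

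Parts (i) and (ii) of Theorem 3.2, applied with sample size $\lfloor n/q\rfloor$, thus give the same exponents for this estimator. The constants now also depend on the mixing bound. The risk bound of Corollary 3.2 does not depend on the joint law of the observations.

## 5. Examples

**Example 1.** Let $r=0$ and $\sigma_l=1$ for all $l$. Take $p_l=1$ for the covariates and $p_l=\infty$ for the responses. The functions of $\mathcal N$ are then of bounded variation in $x$, on average over $y$, and Lipschitz in $y$. We have $\nu=d$, $a=d_1-2$ and $b=d_2$, so (G) holds as soon as $d_1\ge3$. For $d_1=3$ and $d_2=1$, we get $\nu_T=4+1/T$ and the following rates, up to logarithmic factors.

| $T=1$ | $T=2$ | $T=3$ | minimax |
|---|---|---|---|
| $n^{-2/7}$ | $n^{-4/13}$ | $n^{-6/19}$ | $n^{-1/3}$ |

For $T=1$ and accuracy $\eta$, the difficult function built in Section 6 has two layers. The first is a ripple of height and wavelength about $\eta$. The second consists of spikes of height about $1$, above $\eta^{-4}$ well-spread cubes of side $\eta^2$ in the covariate space. Each layer alone needs about $\eta^{-4}$ cells. A common partition must isolate the spikes and also cut the space between them into $\eta^{-1}$ slices in $y$, which takes about $\eta^{-5}$ cells.

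For $d_1\ge5$ and $d_2\ge3$, Corollary 3.2 shows that no histogram with at most $n$ rectangular cells is minimax.

**Example 2.** Let $d_1=d_2=1$ and $\boldsymbol p=(1,\infty)$. Any $a,b>0$ are obtained with $\boldsymbol\sigma=(1/(a+2),1/b)$, so all the regimes occur in the plane. In particular, for each $T$, the choice $a=b>2T$ satisfies the condition of Corollary 3.2. Adding directions with $p_l=2$ changes neither $a$ nor $b$, so the same holds in every dimension.

## 6. Proofs

**6.1. Notation and preliminary lemmas.** The positive constants $c$ and $C$ may vary between occurrences.

We use the Remez inequality of Brudnyi and Ganzburg [BG73]. If $P$ is a polynomial of total degree at most $k$ on a rectangle $Q\subset\mathbb R^N$, and $G\subset Q$ has positive measure, then
$$\sup_Q|P|\le(4N|Q|/|G|)^k\sup_G|P|. \tag{6.1}$$

Let $A=\{l:p_l<2\}$ and $B=\{l:p_l\ge2\}$. Set $\nu_A=\sum_{l\in A}1/\sigma_l$ and $\nu_B=\nu-\nu_A$. We write rectangles as $K=K_A\times K_B$. A dyadic rectangle has *shape* $j\in\mathbb N^d$ if its $l$-th side is a dyadic interval of length $2^{-j_l}$. We write $j=(j_A,j_B)$, and $|j|$ for the sum of the entries.

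Fix an integer $L$, larger than a suitable constant. For $0\le k\le L$, let
$$\lambda_k=2^{k-L},\qquad j_l(k)=\Big\lceil\frac{L+k(2/p_l-1)}{\sigma_l}\Big\rceil .$$
Attaching a resolution to each level of amplitude is an idea from the analysis of kernel estimators in [KLP01, GL14]. Here $j_A(k)$ is nondecreasing in $k$ and $j_B(k)$ is nonincreasing. Moreover,
$$2^{-j_l(k)\sigma_l}\le\lambda_k4^{-k/p_l}\le C2^{-j_l(k)\sigma_l}, \tag{6.2}$$
$$0\le|j_A(k)|-\big(L\nu_A+(a+2)k\big)\le d,\qquad 0\le|j_B(k)|-\big(L\nu_B-bk\big)\le d. \tag{6.3}$$

When $a>0$, define $0=t_0\le\dots\le t_T=1$ by
$$t_{i+1}-t_i=\frac{\nu_T-\nu}{a}\Big(\frac ba\Big)^i,$$
and set $k_i=\lfloor Lt_i\rfloor$. Similar grids are used in batched bandit problems [PRCS16]. We have $at_{i+1}-bt_i=\nu_T-\nu$, hence
$$L\nu_T-a\le L\nu+ak_{i+1}-bk_i\le L\nu_T+b. \tag{6.4}$$
Under (G), the smallest increment is the first one if $b\ge a$, and the last one otherwise. In both cases,
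$$g_T:=\min_i(t_{i+1}-t_i)=\frac{\nu_T-\nu_\infty}{\min(a,b)}\le\frac1T. \tag{6.5}$$

Let $\varphi(t)=t^{r+1}(1-t)^{r+1}(1-2t)\mathbf 1_{[0,1]}(t)$ and $\Phi(z)=\prod_l\varphi(z_l)$. For a rectangle $Q$, let $\Phi_Q$ be the function $\Phi$ transported to $Q$ by translation and rescaling of the coordinates. A *layer of level $k$* is a function
$$w=\lambda_k\sum_{Q\in\mathcal Q}\xi_Q\Phi_Q,\qquad \xi_Q\in\{-1,1\},$$
where $\mathcal Q$ is a set of open dyadic rectangles of shape $j(k)$ with total volume $4^{-k}$. These rectangles are the *atoms* of the layer.

**Lemma 6.1.** *There is $\varepsilon_0\in(0,1/2]$ with the following property. If $w_1,\dots,w_N$ are layers and $0<\varepsilon\le\varepsilon_0/N$, then $s=1+\varepsilon\sum_iw_i$ satisfies*
$$s\in\mathcal N,\qquad 1/2\le s\le3/2,\qquad\|s-1\|\le2^{-L}. \tag{6.6}$$

*Proof.* A layer of level $k$ satisfies $|w|\le\lambda_k\le1$ and $\|w\|\le\lambda_k2^{-k}=2^{-L}$. Its integral in $y$ vanishes because $\int\varphi=0$. Since $\varphi^{(r)}$ is Lipschitz on $\mathbb R$ and $\sigma_l\le r+1$, (6.2) gives
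$$\|\Delta_{l,h}^{r+1}w\|_{p_l}\le C\lambda_k4^{-k/p_l}\min\{1,(2^{j_l(k)}h)^{r+1}\}\le Ch^{\sigma_l}.$$
The triangle inequality concludes the proof. □

The next lemma controls cancellations between the terms of a forest. It involves no bound on the coefficients or on $T$. The count of grids in its proof is the convexity argument of Erdős [Erd64].

**Lemma 6.2.** *There is $q=q(d,r)\ge1$ with the following property. Let $u$ be a forest, $Q$ an open rectangle in the cube, $\lambda>0$ and $0<\delta\le1/2$. Let $G$ be the set of points $z\in Q$ such that*

- *no cell containing $z$ has a vertex in $Q$;*
- *$|1+\lambda\Phi_Q(z)-u(z)|\le\lambda\delta^q$.*

*Then $|G|\le\delta|Q|$.*

*Proof.* Rescale so that $Q=(0,1)^d$. If a cell $K$ meets $Q$ and has no vertex in $Q$, then in some direction $l$ its side contains $(0,1)$. On $Q$, the corresponding term $P\mathbf 1_K$ is then a polynomial of degree at most $r$ in $z_l$, for every value of the other variables. Let $u_Q$ be the sum of these terms and $v=(u_Q-1)/\lambda$. On $G$ we have $u=u_Q$, hence $|\Phi-v|\le\delta^q$.

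For $x\in(0,1)^{r+2}$ and a function $g$ of one variable, let $\Lambda_xg$ be the determinant with rows $(1,x_i,\dots,x_i^r,g(x_i))$. This functional vanishes on polynomials of degree at most $r$. It is a linear combination of the $g(x_i)$ whose coefficients are, up to sign, Vandermonde determinants of modulus at most $1$.

For $\mathbf x=(x^1,\dots,x^d)\in(0,1)^{(r+2)d}$, set $\Lambda_{\mathbf x}=\Lambda_{x^1}\otimes\dots\otimes\Lambda_{x^d}$. Then $\Lambda_{\mathbf x}v=0$. On the other hand, $W(\mathbf x)=\Lambda_{\mathbf x}\Phi$ is a fixed nonzero polynomial, because $1,t,\dots,t^r,\varphi$ are linearly independent on $(0,1)$.

Suppose that $|G|>\delta$. Let $\mathcal G$ be the set of $\mathbf x$ whose product grid lies entirely in $G$. Jensen's inequality, applied in each direction in turn, gives $|\mathcal G|\ge\delta^{(r+2)^d}$. By (6.1), $\sup_{\mathcal G}|W|\ge c\delta^C$, with $c$ and $C$ depending only on $d$ and $r$. But on $\mathcal G$,
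$$|W(\mathbf x)|=|\Lambda_{\mathbf x}(\Phi-v)|\le(r+2)^d\delta^q.$$
Since $\delta\le1/2$, these bounds are incompatible when $q$ is large enough. □

**6.2. The upper bound on approximation.**

**Proposition 6.1.** *For all $s\in\mathcal N$ and $T\ge1$, there is a dyadic $T$-forest $u$ such that*
$$\|s-u\|^2\le CL4^{-L},\qquad|u|\le CL^22^{L\nu_T}.$$
*It has at most $L$ terms, each bounded by $CL$.*

*Proof.* Let $E_{l,j}$ be the orthogonal projection, acting in the variable $z_l$, onto piecewise polynomials of degree at most $r$ on the dyadic intervals of length $2^{-j}$. These operators are uniformly bounded on all $\mathbb L_p$, $1\le p\le\infty$. Whitney's inequality in its averaged form [DL93, Chapter 6], integrated over the other variables, gives
$$\|s-E_{l,j}s\|_{p_l}\le C\sup_{h\le2^{-j}}\|\Delta_{l,h}^{r+1}s\|_{p_l}\le C2^{-j\sigma_l}.$$

Let $s_k=E_{1,j_1(k)}\cdots E_{d,j_d(k)}s$. By telescoping and (6.2), $s-s_k$ is a sum of $d$ functions, the $l$-th of which has $\mathbb L_{p_l}$-norm at most $C\lambda_k4^{-k/p_l}$. By Markov's inequality, for a large enough constant $C_1$, the sets
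$$F_k=\{|s-s_k|>C_1\lambda_k\}$$
satisfy $|F_k|\le d4^{-k}$. Since $s$ is bounded and $\lambda_L=1$, we may also assume that $F_L=\emptyset$.

*Step 1: a sparse approximation.* For $k<L$, the function $s_{k+1}-s_k$ is polynomial on each dyadic rectangle of shape $(j_A(k+1),j_B(k))$. Let $\Omega_k$ be the union of those rectangles that have more than half of their volume in $F_k\cup F_{k+1}$, and let $\Omega_L=\emptyset$. Then $|\Omega_k|\le C4^{-k}$.

On any other rectangle of this shape, $|s_{k+1}-s_k|\le3C_1\lambda_k$ on at least half of the volume. By (6.1), it follows that $|s_{k+1}-s_k|\le C\lambda_k$ outside $\Omega_k$. Define
$$u=s_0+\sum_{k=0}^{L-1}(s_{k+1}-s_k)\mathbf 1_{\Omega_k}.$$
For a point $z$, let $k(z)$ be the smallest $k$ such that $z\notin F_i\cup\Omega_i$ for all $k\le i\le L$. Then
$$u(z)=s_{k(z)}(z)-\sum_{i<k(z)}(s_{i+1}-s_i)(z)\mathbf 1_{\Omega_i^c}(z),$$
so that $|s(z)-u(z)|\le C\lambda_{k(z)}$. If $k(z)=k\ge1$, then $z\in F_{k-1}\cup\Omega_{k-1}$. Therefore
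$$\|s-u\|^2\le C\sum_{k=0}^L\lambda_k^24^{-k}\le CL4^{-L}.$$

*Step 2: grouping into trees.* Suppose first that $a>0$. Put in group $i$ the terms with $k_i\le k<k_{i+1}$. Discard the empty groups, and put $s_0$ in the first remaining one, for which $k_i=0$.

In group $i$, cut $\Omega_k$ into dyadic rectangles of shape $(j_A(k+1),j_B(k_i))$, and mark them. By (6.3) and (6.4), their number is at most
$$C2^{L\nu+ak-bk_i}\le C2^{L\nu_T}. \tag{6.7}$$
For $s_0$, mark all the rectangles of shape $j(0)$. There are at most $C2^{L\nu}$ of them.

Within a group, the marked shapes increase coordinatewise with $k$. They therefore lie on a path in $\mathbb N^d$ that starts at $0$, increases one coordinate by one at each step, and has length at most $CL$. This path prescribes a cutting direction for each depth of a binary tree. Cut only the strict ancestors of the marked rectangles. The sum of the terms of the group is polynomial on each resulting leaf, and each marked rectangle accounts for at most $CL$ cuts. Summing over all $k$ gives $|u|\le CL^22^{L\nu_T}$.

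If $a\le0$, use a single group starting at $k_0=0$. Then (6.7) still holds. In all cases there are at most $\min(T,L)$ groups, and the $s_k$ are uniformly bounded. □

**6.3. The lower bound on approximation.** Let
$$\ell(s,u)=\int\min(|s-u|,1/2)^2\le\|s-u\|^2 .$$

**Proposition 6.2.** *There is a constant $C_2$ such that, for all $L$ large enough and all $T\ge1$, some $s$ satisfying (6.6) has the following property. Every $T$-forest $u$ with $|u|\le L^{-C_2}2^{L\nu_T}$ satisfies $\ell(s,u)\ge L^{-C_2}4^{-L}$.*

*Proof.* We first obtain the exponent $\nu_\infty$ from one layer. We then superpose $T+1$ layers, and show that each of them requires almost a whole partition.

*Step 1: one layer.* Take $k=L$ if $a>b$, and $k=0$ otherwise. By (6.3),
$$N=2^{|j(k)|-2k}\ge2^{L\nu_\infty} \tag{6.8}$$
is an integer. Let $w$ be a layer of level $k$ with positive signs. It has $N$ atoms. Set $s=1+\varepsilon_0w$.

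If $|u|\le2^{-d-1}N$, at least half of the atoms contain no vertex of a cell. By Lemma 6.2 with $\delta=1/2$, we have $|s-u|>\varepsilon_0\lambda_k2^{-q}$ on at least half of each such atom. Hence $\ell(s,u)\ge c\lambda_k^24^{-k}=c4^{-L}$.

This proves the proposition when (G) fails, since then $\nu_T=\nu_\infty$. By (6.5), it also proves it when (G) holds and $2^{Lg_T}\le12L^{3q}$, because $2^{L(\nu_T-\nu_\infty)}$ is then bounded by a fixed power of $L$.

From now on we assume (G) and $2^{Lg_T}>12L^{3q}$. In particular, $A$ and $B$ are nonempty. Set
$$\delta=L^{-3},\qquad\zeta=\delta^q,\qquad M=L^6.$$
We then have
$$T+1\le L,\qquad2^{k_{i+1}-k_i}\ge6/\zeta\quad\text{for }0\le i<T. \tag{6.9}$$
Let $\alpha_i=2^{-L\nu_A-ak_i}$ and $\beta_i=2^{-L\nu_B+bk_i}$. The $\alpha_i$ decrease, and (6.4) gives
$$\theta:=\max_{0\le i<T}\alpha_{i+1}\beta_i\le2^{a}2^{-L\nu_T}. \tag{6.10}$$

*Step 2: nested supports.* We construct sets $[0,1]^A=S_0\supset S_1\supset\dots\supset S_T$, where $S_i$ is a union of dyadic rectangles of shape $j_A(k_i)$ and has measure $4^{-k_i}$. The uniform probability measures $\pi_i$ on the $S_i$ will satisfy, for every rectangle $I\subset[0,1]^A$,
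$$\pi_i(I)\le(1+2L^{-2})\,\pi_{i'}(I)+M\alpha_{i+1}\qquad\text{whenever } i<i'. \tag{6.11}$$

Given $S_i$, cut it into dyadic rectangles of shape $j_A(k_{i+1})$. Divide these arbitrarily into groups of $4^{k_{i+1}-k_i}$ rectangles. This is possible because the number of groups,
$$N'=2^{|j_A(k_{i+1})|-2k_{i+1}}\ge1/\alpha_{i+1}\ge1,$$
is an integer. Choose one rectangle uniformly in each group, independently, and let $S_{i+1}$ be their union.

For fixed $I$, the variable $N'\pi_{i+1}(I)$ is a sum of independent variables in $[0,1]$, with total mean $\mu=N'\pi_i(I)$. By Chernoff's bound, with probability at least $1-e^{-x}$ it is no smaller than
$$\mu-\sqrt{2\mu x}\ge(1-\delta)\mu-x/(2\delta).$$

Take a regular grid of mesh $2^{-\lceil CL\rceil}$. Since $\pi_i$ has density at most $4^L$, we can choose $C$ so that shrinking any rectangle to a grid rectangle, possibly empty, removes a $\pi_i$-mass at most $\alpha_{i+1}$. There are at most $e^{C'L}$ grid rectangles. A union bound with $x=C'L+1$ provides a choice of $S_{i+1}$ such that, for all rectangles $I$,
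$$\pi_{i+1}(I)\ge(1-\delta)\pi_i(I)-CL^4\alpha_{i+1}.$$
Iterating at most $L$ times yields $\pi_{i'}(I)\ge(1-L^{-2})\pi_i(I)-CL^5\alpha_{i+1}$. This implies (6.11) for large $L$.

*Step 3: the function.* For $0\le i\le T$, let $w_i$ be the layer of level $k_i$, with positive signs, whose atoms tile $S_i\times[0,1]^B$. Set
$$\varepsilon=\varepsilon_0/L,\qquad s=1+\varepsilon\sum_{i=0}^Tw_i .$$
By Lemma 6.1, $s$ satisfies (6.6).

Let $\mu_i$ be the uniform probability measure on $S_i\times[0,1]^B$, so that $\mu_i(K)=\pi_i(K_A)|K_B|$ for a rectangle $K$. By (6.3), each atom $Q$ of $w_i$ satisfies
$$\pi_i(Q_A)\le\alpha_i,\qquad|Q_B|\le\beta_i. \tag{6.12}$$

Consider a $T$-forest $u$ such that
$$\ell(s,u)\le\delta(\varepsilon\zeta/3)^24^{-L}. \tag{6.13}$$
The factor in front of $4^{-L}$ is a constant times a fixed power of $L$. It is therefore enough to show that $|u|\ge cL^{-13}2^{L\nu_T}$. Below, sums over $K$ run over the cells of all the partitions of $u$, counted with multiplicity.

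*Step 4: each layer is almost covered by small cells.* Call a cell $K$ *$i$-small* if
$$\pi_i(K_A)\le M\alpha_i\quad\text{and}\quad|K_B|\le M\beta_i.$$
We claim that, for $0\le i\le T$,
$$\sum_{K\ i\text{-small}}\mu_i(K)\ge1-4\delta. \tag{6.14}$$

Write $\lambda=\varepsilon\lambda_{k_i}$. The measure $\mu_i$ has density at most $4^{k_i}$. By (6.13) and Markov's inequality, the set where $|s-u|>\lambda\zeta/3$ has $\mu_i$-measure at most $\delta$.

The layers $w_{i'}$ with $i'>i$ vanish outside $S_{i+1}\times[0,1]^B$, which has $\mu_i$-measure at most $\delta$ by (6.9). For $i\ge1$, the layers with $i'<i$ contribute at most $2\varepsilon\lambda_{k_{i-1}}\le\lambda\zeta/3$ to $s$ in absolute value. Consequently,
$$|1+\varepsilon w_i-u|\le\lambda\zeta$$
outside a set of $\mu_i$-measure at most $2\delta$.

Apply Lemma 6.2 on each atom of $w_i$. With $\mu_i$-probability at least $1-3\delta$, a point belongs to a cell that has a vertex in the atom containing that point. Let $K^{(i)}$ be the intersection of $K$ with the union of the atoms of $w_i$ that contain a vertex of $K$. We have shown that
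$$\sum_K\mu_i(K^{(i)})\ge1-3\delta.$$

A cell has at most $2^d$ vertices, so (6.12) gives
$$\mu_i(K^{(i)})\le2^d\min\{\pi_i(K_A),\alpha_i\}\min\{|K_B|,\beta_i\}.$$
If $K$ is not $i$-small, this is at most $2^d\mu_i(K)/M$. Such cells contribute at most $2^dT/M\le\delta$ in total, which proves (6.14).

*Step 5: counting.* Fix a cell $K$ that is small for at least one index, and let $i'$ be the largest such index. If $i'<T$, multiplying (6.11) by $|K_B|\le M\beta_{i'}$ gives
$$\mu_{i'}(K)\le(1+2L^{-2})\mu_T(K)+M^2\theta.$$
This also holds if $i'=T$. If $K$ is $i$-small for some $i<i'$, then (6.11) and $\alpha_{i'}\le\alpha_{i+1}$ give
$$\mu_i(K)\le\big(2M\alpha_{i'}+M\alpha_{i+1}\big)M\beta_i\le3M^2\theta .$$
For every cell, we thus have
$$\sum_{i:\,K\ i\text{-small}}\mu_i(K)\le(1+2L^{-2})\mu_T(K)+3LM^2\theta.$$

Now sum over the cells. There are at most $T$ partitions, so $\sum_K\mu_T(K)\le T$. Together with (6.14), this gives
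$$(T+1)(1-4\delta)\le T(1+2L^{-2})+3L^{13}\theta\,|u|.$$
Since $T+1\le L$, we obtain $3L^{13}\theta|u|\ge1/2$ for large $L$. By (6.10), $|u|\ge cL^{-13}2^{L\nu_T}$. □

**6.4. Proof of Theorem 3.1.** For the upper bound, apply Proposition 6.1 with the largest $L$ such that $CL^22^{L\nu_T}\le D$. For the lower bound, apply Proposition 6.2 with the smallest admissible $L$ such that $L^{-C_2}2^{L\nu_T}\ge D$. Since $\nu\le\nu_T\le\nu+a_+$, in both cases
$$L=\frac{\log_2D}{\nu_T}+O(\log\log D)$$
uniformly in $T$. The two bounds follow. □

**6.5. Proof of Theorem 3.2.** We start with an oracle inequality that also controls the selected size. For $0\le t\le R$, the difference $\gamma(t)-\gamma(s)$ is the empirical mean of
$$V_t(X,Y)=\int(t^2-s^2)(X,y)\,dy-2(t-s)(X,Y).$$
This variable satisfies
$$\mathbb E_sV_t=\|t-s\|_f^2,\qquad|V_t|\le R^2+2R,\qquad\mathbb E_sV_t^2\le8(R^2+R)\|t-s\|_f^2 .$$
Apply Bernstein's inequality to $t=[u]$, with failure probability $2n^{-(C_0+2)|u|}$. By (U), these probabilities sum to at most $1/n$ for $n\ge3$. Hence, for some $\kappa=\kappa(R,C_0)\ge1$, with probability at least $1-1/n$, every $u\in\mathcal U$ satisfies
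$$\Big|\gamma([u])-\gamma(s)-\|[u]-s\|_f^2\Big|\le\frac12\|[u]-s\|_f^2+\frac{\kappa\log n}{2n}|u|.$$
On this event, if $\tau\ge\kappa\log(n)/n$, the definition of $\hat u$ gives
$$\|\tilde s-s\|_f^2+\tau|\hat u|\le3\inf_{u\in\mathcal U}\big\{\|[u]-s\|_f^2+\tau|u|\big\}. \tag{6.15}$$

*Proof of (i).* Take the function $s$ of Proposition 6.2 with
$$L=\Big\lceil\frac{\log_2n+(C_2+1)\log_2\log n}{2+\nu_T}\Big\rceil .$$
Use $u=1$ in (6.15), together with $\tau\ge1/n$ and (6.6). For $n$ large enough,
$$|\hat u|\le3+3\|f\|_\infty n4^{-L}\le3+3\|f\|_\infty(\log n)^{-C_2-1}2^{L\nu_T}\le L^{-C_2}2^{L\nu_T}.$$
Since $1/2\le s\le3/2$ and $R\ge2$, we have $|s-[\hat u]|\ge\min(|s-\hat u|,1/2)$. With probability at least $1-1/n$, therefore,
$$\|s-\tilde s\|^2\ge\ell(s,\hat u)\ge L^{-C_2}4^{-L}\ge(\log n)^{-C}n^{-2/(2+\nu_T)}.$$

*Proof of (ii).* Take the forest of Proposition 6.1 with $L=\lceil\log_2(n)/(2+\nu_T)\rceil$. By equivalence of norms on polynomials, its rescaled coefficients are bounded by $CL\le n$. Rounding them gives a forest $u\in\mathcal U_T^{dyad}$ of the same size, and changes the function by at most $CL/n$ in supremum norm.

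Truncation does not increase the distance to $s$. The right-hand side of (6.15) is thus at most
$$C\Big(L4^{-L}+\frac{L^2}{n^2}+\frac{\log n}nL^22^{L\nu_T}\Big)\le C(\log n)^3n^{-2/(2+\nu_T)}.$$
The complementary event contributes at most $R^2/n$ to the risk. We conclude by using $\inf f>0$.

*Proof of (iii).* The upper bound is (ii) with $T=n$, since $\nu_n-\nu_\infty\le C/n$ by (6.5).

For the lower bound, take $L=\lceil\log_2(n)/(2+\nu_\infty)\rceil$ and the $N$ atoms of Step 1 in Section 6.3. Let $w_\xi$ be the layer with signs $\xi\in\{-1,1\}^N$. For a constant $\varepsilon\le\varepsilon_0$, the functions $s_\xi=1+\varepsilon w_\xi$ belong to $\mathcal N$ and are at least $1/2$.

Changing one sign modifies $s_\xi$ on one atom only, by a function of squared norm
$$4\varepsilon^2\|\Phi\|^24^{-L}/N\le4\varepsilon^2/n,$$
where we used (6.8). The Kullback–Leibler divergence between the two laws of the sample is then at most $8\|f\|_\infty\varepsilon^2$, which is at most $1/2$ for small $\varepsilon$. Assouad's lemma [Tsy09, Chapter 2] bounds the minimax risk from below by a constant times $N\cdot4^{-L}/N$, hence by $cn^{-2/(2+\nu_\infty)}$. □
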